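# Sharp Logarithmic Loss in the Stability of Lipschitz Spectral Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Tikhonov solution of $Af=g$ is a Lipschitz function of $A^*A$ in the operator norm. We determine, up to absolute constants, how much of this stability is lost in the worst case over filters of comparable size and slope. The main step is a lower bound valid for every spectrum. If the spectrum of a bounded self-adjoint operator contains $N$ points at mutual distance at least $\delta$, then some $1$-Lipschitz function of the operator changes by at least $c\,\delta\log N$ under some perturbation of norm at most $\delta$. We also show that the Aleksandrov–Peller bound on operator moduli of continuity is attained, up to an absolute constant, for every concave modulus. This answers a question of those authors.

## 1. Introduction

This paper is about the stability of spectral regularization when the model of a linear inverse problem is perturbed, for instance by discretization.

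Let $A:\mathcal H\to\mathcal K$ and $B:\mathcal H\to\mathcal Z$ be bounded operators between Hilbert spaces, and view $Bf=h$ as an approximation of the problem $Af=g$. Caponnetto et al. (2004) measure the quality of the approximation through the conditions

$$\|h\|\le M,\qquad \|B^*h-A^*g\|\le\delta_1,\qquad \|B^*B-A^*A\|\le\delta_2, \tag{1}$$

where the last norm is the operator norm. A filter $r$ defines the two regularized solutions

$$f^r=r(B^*B)B^*h,\qquad f_0^r=r(A^*A)A^*g.$$

For the Tikhonov filter $r(t)=(t+\lambda)^{-1}$, their Proposition 1 gives

$$\|f^r-f_0^r\|\le\frac{\delta_1}{\lambda}+\frac{M\delta_2}{2\lambda^{3/2}}. \tag{2}$$

Their Remark 2 extends the argument to other filters under the hypothesis

$$\|r(B^*B)-r(A^*A)\|\le C_\lambda\|B^*B-A^*A\|; \tag{3}$$

see also Mathé and Pereverzev (2003). Condition (3) is an operator inequality, while what one can readily check on a filter is its size and its slope. We ask how much of (2) follows from this scalar information.

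The answer is that the second term must be multiplied by a logarithm. For every $A$, the worst case over filters and data is governed by the logarithm of the number of $\delta_2$-separated spectral values of $A^*A$ near $\lambda$. The loss already occurs among positive decreasing filters whose values and slopes are within one per cent of those of Tikhonov.

Proving this requires closing a gap in perturbation theory. For a bounded Lipschitz function $\psi$ and self-adjoint operators with $\|T-T_0\|\le\delta\le1$, Aleksandrov and Peller (2010, 2011) proved that $\|\psi(T)-\psi(T_0)\|=O(\delta\log(2/\delta))$. They gave an example with the lower bound $c\,\delta\sqrt{\log(2/\delta)}$, and left open whether their upper bound, and its version for a general modulus of continuity, is sharp. We prove that both are.

Section 2 contains the lower bounds for functions of operators and their consequence for regularized solutions. Section 3 treats Carleman operators. It gives a single filter family that suffers the loss on Riemann-sum discretizations with exact data, and it evaluates the worst-case loss for numerical differentiation. The Appendix collects the tools that are standard or follow from known results.

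## 2. Main results

We first obtain the lower bounds for functions of self-adjoint operators, and then transfer them to inverse problems.

Hilbert spaces may be real or complex, and scalar functions are real-valued. The letters $c,C$ denote positive absolute constants, which may change from line to line and are not optimized. We write $\sigma(T)$ for the spectrum and $\|\cdot\|_1$ for the trace norm. The trace norm of a matrix is at least the sum of the trace norms of its compressions to mutually orthogonal subspaces. A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$.

Given a finite set $E\subset\mathbb R$, a function $\psi$ on $E$ and a probability vector $\mu$ on $E$, define the symmetric matrices

$$L_\psi(x,y)=\frac{\psi(x)-\psi(y)}{x-y}\quad(x\ne y),\qquad L_\psi(x,x)=0,$$

$$Q_{\psi,\mu}(x,y)=\sqrt{\mu(x)}\,L_\psi(x,y)\sqrt{\mu(y)}.$$

We put

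$$\Lambda(\psi,E)=\max_\mu\|Q_{\psi,\mu}\|_1,\qquad \Lambda(E)=\max\{\Lambda(\psi,E):\psi\text{ is 1-Lipschitz}\}.$$

The quantity $\Lambda(E)$ is nondecreasing in $E$ and invariant under translations, dilations and reflections. By Lemma 11 in the Appendix, if $E\subset\sigma(T_0)$ is $\delta$-separated and $\psi$ is continuous, some perturbation of $T_0$ of norm at most $\delta$ changes $\psi(T_0)$ by at least $\delta\Lambda(\psi,E)/20$.

**Proposition 1** *Every set $E\subset\mathbb R$ with $N$ points satisfies*

$$\Lambda(E)\ge c\log N. \tag{4}$$

*Consequently, let $T_0$ be a bounded self-adjoint operator whose spectrum contains a $\delta$-separated set of $N$ points. Then there are a $1$-Lipschitz function $\psi$ and an operator $T$, unitarily equivalent to $T_0$, such that*

$$\|T-T_0\|\le\delta,\qquad\|\psi(T)-\psi(T_0)\|\ge c\,\delta\log N.$$

**Proof** By Lemma 11 it is enough to prove (4). We show that $\Lambda$ gains a logarithm when small clusters are arranged geometrically, and that every large set contains such an arrangement.

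*Step 1: gluing clusters.* Let $n\ge2$, $0<\rho\le1/(4n)$ and $z\in\mathbb R$. Let $u_1,\dots,u_n$ be positive numbers and $E_1,\dots,E_n$ nonempty finite sets with

$$E_j\subset z+[u_j,(1+\rho)u_j],\qquad u_{j+1}\le\rho u_j. \tag{5}$$

We claim that

$$\Lambda(E_1\cup\dots\cup E_n)\ge\frac{\log n}{2\pi}-5+\min_j\Lambda(E_j). \tag{6}$$

Choose $\psi_j,\mu_j$ attaining $\Lambda(E_j)$, and let $Q_j=Q_{\psi_j,\mu_j}$. After subtracting a constant, $|\psi_j|\le\rho u_j$ on $E_j$. Define

$$\psi=\tfrac12(-1)^ju_j+\psi_j\ \text{ on }E_j,\qquad\mu=\frac1n\sum_j\mu_j,\qquad Q=Q_{\psi,\mu}.$$

If $x\in E_j$, $y\in E_k$ and $j<k$, then

$$x-y=u_j(1+\theta_1),\qquad\psi(x)-\psi(y)=u_j\big(\tfrac12(-1)^j+\theta_2\big),\qquad|\theta_1|,|\theta_2|\le2\rho.$$

Therefore

$$\big|L_\psi(x,y)-\tfrac12(-1)^j\big|\le\frac{3\rho}{1-2\rho}\le4\rho\le\frac1n. \tag{7}$$

In particular, $\psi$ is $1$-Lipschitz on the union.

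The vectors $v_j=\sqrt{\mu_j}$ are orthonormal. We compress $Q$ to their span and to each of the spaces $\mathbb R^{E_j}\ominus\mathbb Rv_j$.

Let $\Pi_j$ be the projection onto the $j$-th of the latter spaces. The corresponding compression is $n^{-1}\Pi_jQ_j\Pi_j$. The Hilbert–Schmidt norm of $Q_j$ is at most $1$, so $Q_j-\Pi_jQ_j\Pi_j$ is a sum of two matrices of rank at most one and norm at most $1$. These $n$ compressions thus have total trace norm at least $\min_j\Lambda(E_j)-2$.

The compression to the span of the $v_j$ has entries

$$G_{jk}=\frac1n\sum_{x,y}\mu_j(x)L_\psi(x,y)\mu_k(y).$$

Let $S_{jk}=(-1)^{\min(j,k)}$ for $j\neq k$ and $S_{jj}=0$. The entries of $G-S/(2n)$ are bounded by $1/n$ on the diagonal and, by (7), by $1/n^2$ elsewhere. Hence $\|G-S/(2n)\|_1\le2$.

To estimate $\|S\|_1$, put $H_{jk}=S_{jk}/|j-k|$ if $j-k$ is odd and $H_{jk}=0$ otherwise. For $j$ even and $k$ odd we have $H_{jk}=1/(k-j)$, so Hilbert's inequality gives $\|H\|\le\pi$. Thus

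$$\pi\|S\|_1\ge\operatorname{Tr}(SH)=2\sum_{d<n,\ d\text{ odd}}\frac{n-d}{d}\ge n\log n-n.$$

It follows that $\|G\|_1\ge(\log n-1)/(2\pi)-2$. Adding the contributions proves (6).

*Step 2: finding clusters.* Fix an integer $R\ge4$ such that every $q>R$ satisfies

$$\frac{q}{2\lceil\log_2(8q)\rceil}\ge\sqrt q,\qquad\frac{\log q}{4\pi}-5\ge\frac{\log q}{8\pi}. \tag{8}$$

Put $N_0=2\cdot4^R$ and $p=2R+6$. We claim that, if $N>N_0$, there is an integer $q>R$ such that $E$ contains, up to an affine change of variable, sets as in (5) with

$$\rho=\frac1{4q},\qquad\sqrt q\le n\le q,\qquad|E_j|\ge Nq^{-p}. \tag{9}$$

Assume $E\subset I_0=[0,1)$. Choose half-open dyadic intervals $I_0\supset I_1\supset\cdots$, where $I_{j+1}$ is a half of $I_j$ containing at least half of $E\cap I_j$. Stop when a single point $z$ of $E$ is left. The sets $D_j=E\cap(I_j\setminus I_{j+1})$ partition $E\setminus\{z\}$. Adding $D_j$ to $E\cap I_{j+1}$ at most doubles its cardinality. Working outwards from $z$, we get for every set $J$ of indices

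$$N\le2^{|J|}\Big(1+\sum_{j\notin J}|D_j|\Big). \tag{10}$$

Call *shells* the intervals $z\pm[2^{-i},2^{1-i})$, $i\ge1$. They also partition $E\setminus\{z\}$. A shell of length $2^{-i}$ meets at most two dyadic intervals of that length, and neither contains $z$. A dyadic interval not containing $z$ meets at most one of the sets $I_j\setminus I_{j+1}$. So each shell meets at most two of the $D_j$.

Let $m_1\ge m_2\ge\cdots$ be the numbers of points of $E$ in the shells. Apply (10) to the indices of the $D_j$ that meet one of the $R$ most populated shells. This gives

$$\sum_{k>R}m_k\ge N4^{-R}-1\ge N/N_0.$$

Since $\sum_{k>R}k^{-2}<1$, there is $q>R$ with $m_q\ge N/(N_0q^2)$.

At least $q/2$ of the $q$ most populated shells lie on the same side of $z$, say on the right. List them by decreasing length, and keep the first one and every $\lceil\log_2(8q)\rceil$-th one after it. By (8), the number $n$ of shells kept is between $\sqrt q$ and $q$.

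Cut the $j$-th shell kept, $z+[w_j,2w_j)$, into $4q$ equal intervals. Let $E_j$ be the part of $E$ in the most populated one, and let $z+u_j$ be the left endpoint of that interval. Its length is $\rho w_j\le\rho u_j$, and $u_{j+1}\le2w_{j+1}\le\rho w_j\le\rho u_j$. So (5) holds. Moreover $|E_j|\ge N/(4N_0q^3)\ge Nq^{-p}$, which proves (9).

*Step 3: induction.* Let $c_1=1/(8\pi p)$. We prove $\Lambda(E)\ge c_1\log(N/N_0)$ by induction on $N$. This is trivial for $N\le N_0$. For $N>N_0$, each set $E_j$ of Step 2 has fewer than $N$ points, and (6), (8) and (9) give

$$\Lambda(E)\ge\frac{\log q}{8\pi}+c_1\log\frac{Nq^{-p}}{N_0}=c_1\log\frac N{N_0}.$$

For $N\geq2$ we also have $\Lambda(E)\ge1$, by taking $\psi(t)=t$ and $\mu$ uniform on two points. Hence $(1+c_1\log N_0)\Lambda(E)\ge c_1\log N$, which is (4). ■

That Lipschitz functions need not be operator Lipschitz is due to Farforovskaya (1972); the case of $|t|$ is treated by McIntosh (1971) and Kato (1973). When $N$ is the largest size of a $\delta$-separated subset of $\sigma(T_0)$, Aleksandrov and Peller (2011) proved the upper bound $C\delta(1+\log N)$, recalled in Lemma 12. Proposition 1 shows that its logarithm is needed for every operator and every $\delta$.

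A loss of order $\log N$ was known for special spectra built from geometric progressions, see Davies (1988) and Aleksandrov and Peller (2011). The use of the Hilbert matrix in Step 1 comes from that line of work. Within a fixed interval, however, such spectra have only $O(\log(1/\delta))$ separated points, so they give only $\delta\log\log(1/\delta)$. Step 2 is in the spirit of the metric Ramsey theorem of Bartal et al. (2005).

The function in Proposition 1 depends on $\delta$. To obtain one function for all $\delta$ we use a Cantor set. The computation is a matrix form of the classical unboundedness of martingale transforms on $L^1$.

**Lemma 2** *Let $(d_s)$ and $(b_s)$ be positive sequences, indexed by an interval of integers, with $d_{s+1}\le d_s/4$ and $b_{s+1}\le b_s/4$. On the set $\mathcal C$ of finite sums $\sum_s\epsilon_sd_s$ with digits $\epsilon_s\in\{0,1\}$, define*

$$\psi\Big(\sum_s\epsilon_sd_s\Big)=\sum_s(-1)^s\epsilon_sb_s.$$

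*If the digits of $x,y\in\mathcal C$ first differ at the index $s$, then*

$$|x-y|\ge\tfrac23d_s,\qquad|\psi(x)-\psi(y)|\le\tfrac43b_s,\qquad\frac{b_s}{2d_s}\le(-1)^sL_\psi(x,y)\le\frac{2b_s}{d_s}. \tag{11}$$

*For a finite interval $J$ of indices, the set $\mathcal C_J$ of sums over $J$ is $(\min_{s\in J}d_s)$-separated, and*

$$\Lambda(\psi,\mathcal C_J)\ge\frac16\sum_{s\in J}\frac{b_s}{d_s}. \tag{12}$$

**Proof** We have $\sum_{t>s}d_t\le d_s/3$ and $\sum_{t>s}b_t\le b_s/3$, which gives (11). Two points of $\mathcal C_J$ that differ only in the last digit are at distance $\min_Jd_s$, and by (11) all other pairs are farther apart.

After shifting the indices, which at most changes the sign of $\psi$, let $J=\{1,\dots,k\}$. Take $\mu$ uniform, so that $Q=Q_{\psi,\mu}=2^{-k}L_\psi$. For $0\le s\le k$, let $P_s$ be the orthogonal projection onto the functions of the first $s$ digits. Its $(x,y)$ entry is $2^{s-k}$ if these digits agree, and $0$ otherwise. Hence $\alpha_s=\operatorname{Tr}(QP_s)$ is the mean of $L_\psi$ over the ordered pairs that agree in the first $s$ digits. In particular $\alpha_k=0$. The projections $P_s-P_{s-1}$ are mutually orthogonal, so

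$$\sum_{s=1}^k|\alpha_s-\alpha_{s-1}|\le\|Q\|_1.$$

Let $\beta_s$ be the mean of $L_\psi$ over the pairs that first differ at $s$. Then $\alpha_{s-1}=(\alpha_s+\beta_s)/2$. With $\alpha_{k+1}=\beta_{k+1}=0$, we obtain

$$\beta_s-\beta_{s+1}=2(\alpha_{s-1}-\alpha_s)-(\alpha_s-\alpha_{s+1}),\qquad1\le s\le k.$$

Thus $\sum_s|\beta_s-\beta_{s+1}|\le3\|Q\|_1$. By (11) the $\beta_s$ alternate in sign, so $|\beta_s-\beta_{s+1}|\ge|\beta_s|\ge b_s/(2d_s)$. This proves (12). ■

By a *concave modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. For a continuous $\psi$ on $\mathbb R$, let $\Omega_\psi(\delta)$ be the supremum of $\|\psi(T)-\psi(T_0)\|$ over bounded self-adjoint operators with $\|T-T_0\|\le\delta$.

**Proposition 3** *For every concave modulus $\omega$ there is a function $\psi$ on $\mathbb R$ such that $|\psi(x)-\psi(y)|\le\omega(|x-y|)$ for all $x,y$, and*

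$$\Omega_\psi(\delta)\ge c\,\delta\int_\delta^\infty\frac{\omega(t)}{t^2}\,dt\qquad\text{for all }\delta>0. \tag{13}$$

*If the integral diverges, this means that $\Omega_\psi(\delta)=+\infty$.*

**Proof** For each integer $s$ with $4^{-s}<\sup\omega$, let $b_s=4^{-s}$ and let $d_s$ be the least solution of $\omega(d_s)=b_s$. Concavity gives $\omega(d_s/4)\ge b_s/4$, so $d_{s+1}\le d_s/4$. Let $\psi$ be the function of Lemma 2. By (11) and concavity, it has modulus $2\omega$ on $\mathcal C$. Extend it by

$$\psi(t)=\inf_{x\in\mathcal C}\big(\psi(x)+2\omega(|t-x|)\big)\quad(t\ge0),\qquad\psi(t)=\omega(-t)\quad(t<0).$$

Since $\omega$ is subadditive and $\psi(0)=0$, the extension has modulus $3\omega$.

The scalars $0$ and $-\delta$ show that $\Omega_\psi(\delta)\ge\omega(\delta)$. Next apply Lemma 11 to a diagonal matrix with spectrum $\mathcal C_J$, where $J$ is any finite interval of indices with $d_s\ge\delta$. By (12),

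$$\Omega_\psi(\delta)\ge\frac{\delta}{120}\sum_{d_s\ge\delta}\frac{\omega(d_s)}{d_s}.$$

Cut $[\delta,\infty)$ at the points $d_s\ge\delta$. On a piece with left endpoint $u$ we have $\omega\le4\omega(u)$, so the integral of $\omega(t)/t^2$ over that piece is at most $4\omega(u)/u$. Therefore

$$\delta\int_\delta^\infty\frac{\omega(t)}{t^2}\,dt\le4\omega(\delta)+4\delta\sum_{d_s\ge\delta}\frac{\omega(d_s)}{d_s}\le484\,\Omega_\psi(\delta).$$

The function $\psi/3$ has the required properties. ■

Aleksandrov and Peller (2010) proved the reverse of (13), with an absolute constant, for all functions with modulus $\omega$. It is inequality (1.1) of Aleksandrov and Peller (2011), where its sharpness is stated to be unknown. Their lower bound $c\,\delta\sqrt{\log(2/\delta)}$ for a bounded Lipschitz function rests on the necessary conditions of Peller (1985), and we know of no later improvement. Taking $\omega(t)=\min(t,1)$ in Proposition 3 raises it to the optimal order $\delta\log(2/\delta)$. Taking $\omega(t)=t^\alpha$ with $0<\alpha<1$ shows that the best constant $K_\alpha$ in

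$$\|\psi(T)-\psi(T_0)\|\le K_\alpha\,\sup_{x\neq y}\frac{|\psi(x)-\psi(y)|}{|x-y|^\alpha}\;\|T-T_0\|^\alpha$$

is of exact order $(1-\alpha)^{-1}$.

The same construction identifies the moduli of continuity of the derivative that guarantee an inequality such as (3).

**Corollary 4** *For a concave modulus $\omega$ the following are equivalent.*

1. *For every $\psi\in C^1([0,1])$ whose derivative has modulus $\omega$, there is a constant $C_\psi$ such that $\|\psi(T)-\psi(T_0)\|\le C_\psi\|T-T_0\|$ for all self-adjoint $T,T_0$ with spectra in $[0,1]$.*
2. *$\int_0^1\omega(t)\,t^{-1}dt<+\infty$.*

**Proof** Under Condition 2, $\psi$ extends to a compactly supported function in the Besov space $B^1_{\infty,1}(\mathbb R)$. Such functions are operator Lipschitz (Peller, 1985, 1990).

Suppose that Condition 2 fails, so that $\sum_{s\ge1}\omega(4^{-s})=+\infty$. Apply Lemma 2 with $d_s=4^{-s}$ and $b_s=d_s\omega(d_s)$, $s\ge1$. By (11), $\psi$ extends to the null set $\overline{\mathcal C}\subset[0,1/3]$, where it satisfies $|\psi(x)-\psi(y)|\le3|x-y|\,\omega(|x-y|)$.

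Extend $\psi$ as a constant on $[1/3,1]$. On each gap $(u,v)$ of $\overline{\mathcal C}$, use the interpolating cubic whose derivative vanishes at $u$ and $v$. On this gap $|\psi''|\le C\omega(v-u)/(v-u)$, so by concavity $\psi'$ has modulus $C\omega$ there. The function equal to $\psi'$ off $\overline{\mathcal C}$ and to $0$ on $\overline{\mathcal C}$ then has modulus $C\omega$ on $[0,1]$. Since $\psi$ is Lipschitz, it is a primitive of this function. So a multiple of $\psi$ belongs to the class in Condition 1.

On the other hand, (12) and Lemma 11 with $\delta=4^{-k}$ force $C_\psi\ge\frac1{120}\sum_{s\le k}\omega(4^{-s})$ for every $k$. Hence Condition 1 fails. ■

We now return to regularized solutions.

**Definition 5** *For $\lambda>0$, let $\mathcal R_\lambda$ be the set of filters $r:[0,\infty)\to\mathbb R$ such that, for all $t,t'\geq0$,*

$$|r(t)|\le\frac2{t+\lambda},\qquad|r(t)-r(t')|\le2\,\Big|\frac1{t+\lambda}-\frac1{t'+\lambda}\Big|.$$

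*For $0<\varepsilon<1$, a Lipschitz filter vanishing at infinity is* $\varepsilon$-close to Tikhonov *if $|(t+\lambda)^2r'(t)+1|\le\varepsilon$ almost everywhere.*

*Given $A$ and $\delta>0$, let $N(\tau)$ be the largest size of a $\delta$-separated subset of $\sigma(A^*A)\cap[\tau,2\tau]$, and put*

$$\mathcal E(A,\lambda,\delta)=\sup_{\tau>0}\ \frac{(\tau/\lambda)^{1/2}}{(1+\tau/\lambda)^2}\,\log\max\{N(\tau),1\}.$$

A filter that is $\varepsilon$-close to Tikhonov is positive and decreasing, lies between $(1-\varepsilon)/(t+\lambda)$ and $(1+\varepsilon)/(t+\lambda)$, and belongs to $\mathcal R_\lambda$. The quantity $\mathcal E$ is finite because $N(\tau)\le1+\tau/\delta$.

**Proposition 6** *Let $A$ be a bounded operator, let $\lambda,\delta_2,M>0$, and put $\mathcal E=\mathcal E(A,\lambda,\delta_2)$.*

1. *For every $r\in\mathcal R_\lambda$ and all $g,B,h$ satisfying (1),*

$$\|f^r-f_0^r\|\le\frac{2\delta_1}\lambda+C\,\frac{M\delta_2}{\lambda^{3/2}}\,(1+\mathcal E). \tag{14}$$

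2. *For every $0<\varepsilon<1$ there are a filter $r$ that is $\varepsilon$-close to Tikhonov, a datum $g\in\operatorname{Im}A$ with $\|g\|\le M$, and $B,h$ satisfying (1) with $\delta_1=0$, such that*

$$\|f^r-f_0^r\|\ge c\,\varepsilon\,\frac{M\delta_2}{\lambda^{3/2}}\,\mathcal E. \tag{15}$$

*If $A$ is compact, the operator $B$ in part 2 can be taken of finite rank.*

**Proof** Write $T_0=A^*A$ and $T=B^*B$. We have

$$f^r-f_0^r=\big(r(T)-r(T_0)\big)B^*h+r(T_0)(B^*h-A^*g). \tag{16}$$

The second term has norm at most $2\delta_1/\lambda$. By polar decomposition, $B^*h=T^{1/2}w$ with $\|w\|\le M$. So (14) follows from Lemma 13.

For part 2 we may assume $\mathcal E>0$. Choose $\tau$ attaining at least half of the supremum defining $\mathcal E$, and a $\delta_2$-separated set $E\subset\sigma(T_0)\cap[\tau,2\tau]$ with $N(\tau)$ points. By (4) there is a $1$-Lipschitz $\psi$ on $[\tau,2\tau]$ with $\Lambda(\psi,E)\ge c\log N(\tau)$. Normalize it by $\psi(\tau)=0$, and extend it to a $1$-Lipschitz function supported in $[\tau,3\tau]$. The two filters

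$$r_\pm(t)=\frac1{t+\lambda}\pm\frac{\varepsilon\,\psi(t)}{(3\tau+\lambda)^2}$$

are $\varepsilon$-close to Tikhonov.

Let $\mathcal H_\tau$ be the spectral subspace of $T_0$ for $[\tau/2,\infty)$. Take the unitary $W$ of Lemma 11, equal to the identity on $\mathcal H_\tau^\perp$, and put $B=AW$. Then $T=W^*T_0W$ and $\|T-T_0\|\le\delta_2$. The space $\mathcal H_\tau$ reduces $T$ and $T_0$. Both are at least $\tau/2$ on it, and they agree on its complement. So there is $v\in\mathcal H_\tau$ with

$$\|v\|=M\sqrt{\tau/2},\qquad\|(\psi(T)-\psi(T_0))v\|\ge c\,M\sqrt\tau\,\delta_2\log N(\tau).$$

Put $g=AT_0^{-1}v$ and $h=BT^{-1}v$, with inverses taken on $\mathcal H_\tau$. Then $A^*g=B^*h=v$ and $\|g\|,\|h\|\le M$. For at least one of the filters $r=r_\pm$,

$$\|f^r-f_0^r\|\ge\frac{\varepsilon\,\|(\psi(T)-\psi(T_0))v\|}{(3\tau+\lambda)^2}\ge c\,\varepsilon\,\frac{M\delta_2}{\lambda^{3/2}}\,\mathcal E.$$

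If $A$ is compact, replace $B$ by $BP$, where $P$ is the spectral projection of $T_0$ for $[\frac12\min(\delta_2,\tau),\infty)$. This changes nothing on $\mathcal H_\tau$. On $\mathcal H_\tau^\perp$ the new $T$ differs from $T_0$ by at most $\delta_2$, so (1) and (15) still hold. ■

**Remark 7** The term $1$ in (14) is the order already present in (2), and we make no claim about its sharpness. The additional term $\mathcal E$ is sharp for every $A$, as a worst case over filters and data. It is absent for sufficiently smooth filters such as that of Tikhonov. It concerns the comparison of $f^r$ with $f_0^r$, and not the convergence rate of the total error. It is also tied to the operator norm in (1), since every Lipschitz function is operator Lipschitz in the Hilbert–Schmidt norm (see Birman and Solomyak, 2003).

## 3. Discretization

We specialize to the operators considered in Section 3 of Caponnetto et al. (2004). Let $\nu$ be a probability measure on a compact metric space $X$, let $\gamma:X\to\mathcal H$ be weakly continuous, and let $A:\mathcal H\to L^2(X,\nu)$ be the Carleman operator $(Af)(x)=\langle f,\gamma(x)\rangle$. Nodes $x_1,\dots,x_\ell$ and weights $a_i>0$ define the sampled operator $(A_{\mathbf x}f)_i=\langle f,\gamma(x_i)\rangle$, with values in $\mathbb R^\ell$ weighted by the $a_i$. Thus

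$$A^*A=\int_X\gamma(x)\otimes\gamma(x)\,d\nu(x),\qquad A_{\mathbf x}^*A_{\mathbf x}=\sum_ia_i\,\gamma(x_i)\otimes\gamma(x_i).$$

The finite trace of $A^*A$ limits the number of eigenvalues near $\lambda$, and hence the loss. Throughout this section

$$m=\min\{\lambda/\delta_2,\ 1/\lambda\}.$$

**Corollary 8** *If $\operatorname{Tr}(A^*A)\le1$ and $m\ge4$, then $\mathcal E(A,\lambda,\delta_2)\le C\log m$. Hence, under (1), every $r\in\mathcal R_\lambda$ satisfies*

$$\|f^r-f_0^r\|\le\frac{2\delta_1}\lambda+C\,\frac{M\delta_2}{\lambda^{3/2}}\log m. \tag{17}$$

**Proof** We have $N(\tau)\le\min\{1+\tau/\delta_2,\,1/\tau\}\le2m\max\{\tau/\lambda,\lambda/\tau\}$. The function $u^{1/2}(1+u)^{-2}(1+|\log u|)$ is bounded on $(0,\infty)$, which gives the estimate of $\mathcal E$. Now apply (14). ■

### 3.1 Riemann sums

The operator $B$ in Proposition 6 need not come from sampling. We show that the factor $\log m$ is also needed for a Riemann sum, that is, when $a_i=\nu(X_i)$ for a partition of $X$ with $x_i\in X_i$. Here the data are exact and the filter family is fixed in advance, while the Carleman map depends on $\lambda$ and $\delta_2$.

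Take $d_s=b_s=4^{-s}$, $s\ge1$, in Lemma 2, and translate the resulting function to $1+\overline{\mathcal C}\subset[1,4/3]$. Interpolating linearly across the gaps, and to the value $0$ at $t=2$, gives a $2$-Lipschitz function $\psi$ supported in $[1,2]$. For $0<\varepsilon<1$ put

$$r_\lambda(t)=\frac1{t+\lambda}+\frac{\varepsilon}{18\lambda}\,\psi(t/\lambda). \tag{18}$$

Each $r_\lambda$ is $\varepsilon$-close to Tikhonov and equals the Tikhonov filter outside $[\lambda,2\lambda]$. In particular $|t\,r_\lambda(t)|\le2$, and $r_\lambda(t)\to1/t$ as $\lambda\to0$ for every $t>0$.

**Proposition 9** *Let $\lambda,\delta_2>0$ be such that $m\ge4$. There are a Carleman map on a finite set with $\|\gamma(x)\|\le1$, a Riemann sum with $\|A_{\mathbf x}^*A_{\mathbf x}-A^*A\|\le\delta_2$, and a vector $f^\dagger$ with $\|f^\dagger\|\le1$, having the following property. For $g=Af^\dagger$, $B=A_{\mathbf x}$ and $h=A_{\mathbf x}f^\dagger$, Condition (1) holds with $\delta_1=\delta_2$ and $M=\sqrt{2\lambda}$, so that the right-hand side of (2) is at most $2\delta_2/\lambda$. However, the filter $r=r_\lambda$ of (18) gives*

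$$\|f^r-f_0^r\|\ge\frac{\delta_2}{\lambda}\,\big(c\,\varepsilon\log m-3\big).$$

**Proof** Let $k=\lfloor\log_4m\rfloor\geq1$, $\ell=2^k$ and $\mathcal H=\mathbb R^\ell$. Let $T_0$ be diagonal with spectrum $\lambda(1+\mathcal C_{\{1,\dots,k\}})$, which is a $\delta_2$-separated subset of $[\lambda,4\lambda/3]$. Put $\psi_\lambda(t)=\lambda\psi(t/\lambda)$. By (12) and Lemma 11, there are a matrix $T$ orthogonally equivalent to $T_0$ and a unit vector $v$ with

$$\|T-T_0\|\le\delta_2,\qquad\|(\psi_\lambda(T)-\psi_\lambda(T_0))v\|\ge k\delta_2/120.$$

Since $\delta_2\le\lambda/4$, both $T$ and $2T_0-T$ lie between $0$ and $2\lambda$.

Let $X=\{1,\dots,\ell\}\times\{0,1\}$ with the uniform measure, and define

$$\gamma(i,0)=\sqrt\ell\;T^{1/2}e_i,\qquad\gamma(i,1)=\sqrt\ell\,(2T_0-T)^{1/2}e_i,$$

where $(e_i)$ is the canonical basis. Then $\|\gamma(x)\|^2\le2\ell\lambda\le4^k\lambda\le1$ and $A^*A=T_0$. The cells $X_i=\{i\}\times\{0,1\}$ with nodes $x_i=(i,0)$ give $A_{\mathbf x}^*A_{\mathbf x}=T$.

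Put $f^\dagger=\lambda T_0^{-1}v$. Then $\|f^\dagger\|\le1$, $A^*g=\lambda v$, $\|B^*h-A^*g\|\le\delta_2$ and $\|h\|^2=\langle Tf^\dagger,f^\dagger\rangle\le2\lambda$. Finally,

$$f^r-f_0^r=\frac{\varepsilon}{18\lambda}\big(\psi_\lambda(T)-\psi_\lambda(T_0)\big)v+\lambda\big((T+\lambda)^{-1}-(T_0+\lambda)^{-1}\big)v+r(T)(T-T_0)f^\dagger.$$

The first term has norm at least $c\,\varepsilon\delta_2\lambda^{-1}\log m$. The other two have norms at most $\delta_2/\lambda$ and $2\delta_2/\lambda$. ■

### 3.2 Numerical differentiation

The worst order in Corollary 8 is also reached by a classical operator, if all perturbations satisfying (1) are allowed. As in Section 3.1.1 of Caponnetto et al. (2004), let $\mathcal H=H^1([0,1])$ with $\|f\|^2=f(0)^2+\|f'\|_{L^2}^2$, and let $A:\mathcal H\to L^2([0,1])$ be given by $(Af)(x)=\int_0^xf(t)\,dt$.

**Corollary 10** *There is an absolute constant $m_0$ such that, for this operator and $m\ge m_0$,*

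$$c\log m\le\mathcal E(A,\lambda,\delta_2)\le C\log m.$$

*Hence, for $\delta_1=0$ and $m\ge m_0$, the supremum of $\|f^r-f_0^r\|$ over $r\in\mathcal R_\lambda$ and over all $g,B,h$ satisfying (1) is of exact order $M\delta_2\lambda^{-3/2}\log m$. The same holds if $B$ is restricted to have finite rank.*

**Proof** Let $(Ju)(x)=\int_0^x(x-t)u(t)\,dt$ and $e(x)=x$. Then $Af=f(0)e+Jf'$, so $AA^*=e\otimes e+JJ^*$. Its trace is $5/12$, and the upper bound follows from Corollary 8.

The Green operator of $-d^2/dx^2$ with Dirichlet conditions is $Gu=(Ju)(1)\,e-Ju$. Hence $AA^*-G^2$ has rank at most $3$. The eigenvalues of $G^2$ are $(\pi n)^{-4}$, $n\ge1$. By interlacing, every interval containing seven of them contains an eigenvalue of $AA^*$.

For small $\lambda$, it follows that every subinterval of $[\lambda,2\lambda]$ of length $C\lambda^{5/4}$ meets $\sigma(A^*A)$. Cut $[\lambda,2\lambda]$ into intervals of length $\max\{\delta_2,C\lambda^{5/4}\}$ and pick an eigenvalue in every second one. For large $m$ this gives

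$$N(\lambda)\ge c\min\{\lambda/\delta_2,\lambda^{-1/4}\}\ge c\,m^{1/4},$$

so $\mathcal E\ge\frac14\log N(\lambda)\ge c\log m$. The last assertions follow from Proposition 6 with $\varepsilon=1/2$. ■

## Appendix A. Functions of perturbed operators

### A.1 From divided differences to perturbations

Testing a Schur multiplier on a rank-one matrix in the trace norm, and passing from commutators to differences, are standard techniques; see Peller (1985) and Section 5 of Aleksandrov and Peller (2011). We prove the version used above.

**Lemma 11** *Let $T_0$ be bounded and self-adjoint, let $E\subset\sigma(T_0)$ be finite and $\delta$-separated, and let $\psi$ be continuous. There is a unitary operator $W$ such that $T=W^*T_0W$ satisfies*

$$\|T-T_0\|\le\delta,\qquad\|\psi(T)-\psi(T_0)\|\ge\frac{\delta}{20}\,\Lambda(\psi,E).$$

*Given a neighbourhood of $E$, one can take $W$ equal to the identity on the orthogonal complement of the corresponding spectral subspace of $T_0$.*

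**Proof** We may assume $\Lambda(\psi,E)>0$. First let $T_0$ be the diagonal matrix $D$ on $\mathbb R^E$ with entries $x\in E$. Choose $\mu$ such that $Q=Q_{\psi,\mu}$ attains $\Lambda(\psi,E)$. Let $Y$ be the real symmetric matrix obtained from $\operatorname{sign}(Q)$, in the sense of functional calculus, by erasing its diagonal. Then $\|Y\|\le2$, and $\operatorname{Tr}(QY)=\|Q\|_1$ because $Q$ has zero diagonal. The matrix $Z(x,y)=L_\psi(x,y)Y(x,y)$ therefore satisfies

$$\|Z\|\ge\langle Z\sqrt\mu,\sqrt\mu\rangle=\Lambda(\psi,E).$$

Let $K(x,y)=Y(x,y)/(x-y)$, with zero diagonal. This matrix is antisymmetric, and

$$DK-KD=Y,\qquad\psi(D)K-K\psi(D)=Z.$$

By Corollary 3.3 of Aleksandrov and Peller (2011), there is $\kappa\in L^1(\mathbb R)$ with $\|\kappa\|_{L^1}\le2/\delta$ and $\int\kappa(t)e^{-itx}dt=1/x$ for $|x|\ge\delta$. Hence $K=\int\kappa(t)e^{-itD}Ye^{itD}dt$ and $\|K\|\le4/\delta$.

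Put $s=\delta/8$ and $W=e^{sK}$. Then

$$W^*DW-D=\int_0^se^{-uK}Ye^{uK}du,\qquad W^*\psi(D)W-\psi(D)=\int_0^se^{-uK}Ze^{uK}du.$$

The first operator has norm at most $\delta/4$. The second differs from $sZ$ by at most $s^2\|K\|\|Z\|\le s\|Z\|/2$, so its norm is at least $\delta\Lambda(\psi,E)/16$.

If all points of $E$ are eigenvalues of $T_0$, apply this construction on the span of corresponding unit eigenvectors, and extend $W$ by the identity.

In general, for small $\eta>0$ let $\chi(t)=x$ when $|t-x|<\eta$ for some $x\in E$, and $\chi(t)=t$ otherwise. The points of $E$ are eigenvalues of $\chi(T_0)$, with eigenvectors in the spectral subspace of $T_0$ for the $\eta$-neighbourhood of $E$. As $\eta\to0$, we have $\chi(T_0)\to T_0$ and $\psi(\chi(T_0))\to\psi(T_0)$ in norm. So for small $\eta$, the unitary constructed for $\chi(T_0)$ has the stated properties for $T_0$. ■

### A.2 Upper estimates

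We use inequality (1.2) of Aleksandrov and Peller (2011). It states that, if $T,T_1$ are self-adjoint and $\sigma(T_1)$ has $n$ points, then

$$\|\psi(T)-\psi(T_1)\|\le C(1+\log n)\operatorname{Lip}(\psi)\,\|T-T_1\|. \tag{19}$$

The next lemma is a form of their entropy estimate.

**Lemma 12** *Let $T,T_0$ be bounded and self-adjoint with $\|T-T_0\|\le\eta$. If $\sigma(T_0)$ lies within distance $\eta$ of a set of $n$ points, then*

$$\|\psi(T)-\psi(T_0)\|\le C\operatorname{Lip}(\psi)\,\eta\,(1+\log n).$$

**Proof** Let $T_1$ be the function of $T_0$ obtained by rounding to a nearest point of the set. Then $\|T-T_1\|\le2\eta$ and $\|\psi(T_1)-\psi(T_0)\|\le\operatorname{Lip}(\psi)\eta$. Apply (19). ■

**Lemma 13** *Let $T_0=A^*A$, let $T\ge0$ satisfy $\|T-T_0\|\le\delta$, and let $r\in\mathcal R_\lambda$. Then*

$$\big\|\big(r(T)-r(T_0)\big)T^{1/2}\big\|\le C\,\frac{\delta}{\lambda^{3/2}}\,\big(1+\mathcal E(A,\lambda,\delta)\big).$$

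**Proof** By scaling, let $\lambda=1$. By the resolvent identity, the function $r(0)/(1+t)$ contributes at most $\delta$. The remainder $\psi(t)=r(t)-r(0)/(1+t)$ satisfies

$$|\psi(t)|\le\frac{8t}{(1+t)^2},\qquad|\psi(t)-\psi(t')|\le\frac{4|t-t'|}{(1+t)(1+t')}. \tag{20}$$

Put $\Delta=T-T_0$ and $\Psi=\psi(T)-\psi(T_0)$. For $j\in\mathbb Z$ and $\tau=2^j$, let $F_j$ be the spectral projection of $T$ for $[\tau,2\tau)$. Let $P_j^-,P_j,P_j^+$ be those of $T_0$ for $[0,\tau/2)$, $[\tau/2,4\tau)$ and $[4\tau,\infty)$. Then

$$\Psi T^{1/2}=\sum_j(P_j^-+P_j+P_j^+)\,\Psi F_jT^{1/2}.$$

We first treat the terms with $P_j^\pm$. The operators $U^\pm=P_j^\pm F_j$ satisfy $U^\pm T-T_0U^\pm=P_j^\pm\Delta F_j$. This gives

$$\tau\|U^-\|\le\delta+\tfrac\tau2\|U^-\|,\qquad 4\tau\|U^+\|\le\|T_0U^+\|\le\delta+2\tau\|U^+\|.$$

Hence $\|U^\pm\|\le2\delta/\tau$ and $\|T_0U^+\|\le2\delta$. Since $P_j^\pm\Psi F_j=U^\pm\psi(T)-\psi(T_0)U^\pm$, we obtain from (20)

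$$\|P_j^\pm\Psi F_j\|\le\frac{4\delta}\tau\sup_{t\le2\tau}|\psi(t)|+2\delta\sup_{t\ge4\tau}\frac{|\psi(t)|}t\le C\delta\min\{1,1/\tau\}.$$

Multiplying by $(2\tau)^{1/2}$ and summing over $j$, these terms contribute at most $C\delta$.

The $F_j$ are mutually orthogonal, and so are the $P_j$ within each residue class of $j$ modulo $3$. The remaining terms therefore contribute at most

$$3\sup_j\,(2\tau)^{1/2}\|P_j\Psi F_j\|. \tag{21}$$

Fix a smooth function $\theta$, supported in $[1/4,8]$, with $\theta(t)=t$ on $[1/2,4]$, and put $\theta_\tau(t)=\tau\theta(t/\tau)$. Fourier inversion and the bound $\|e^{isT}-e^{isT_0}\|\le|s|\delta$ give $\|\theta_\tau(T)-\theta_\tau(T_0)\|\le C\delta$. The spectrum of $\theta_\tau(T_0)$ lies within distance $C\delta$ of a set of at most $1+\sum_{|i|\le2}N(2^i\tau)$ points.

Let $\psi_\tau$ equal $\psi$ on $[\tau/2,4\tau]$, extended continuously by constants on both sides. By (20), $\operatorname{Lip}(\psi_\tau)\le16(1+\tau)^{-2}$. Moreover

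$$P_j\Psi F_j=P_j\big(\psi_\tau(\theta_\tau(T))-\psi_\tau(\theta_\tau(T_0))\big)F_j.$$

Lemma 12 now gives

$$\|P_j\Psi F_j\|\le\frac{C\delta}{(1+\tau)^2}\Big(1+\max_{|i|\le2}\log\max\{N(2^i\tau),1\}\Big).$$

The weight $\tau^{1/2}(1+\tau)^{-2}$ is bounded, and it changes by a bounded factor when $\tau$ is replaced by $2^i\tau$ with $|i|\le2$. So (21) is at most $C\delta(1+\mathcal E)$. ■
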